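\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf A sharp tail comparison for suprema of chi-square processes,\\
with an application to Fourier-type monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L2-type monitoring statistics converge to suprema of chi-square processes with unknown weights. We bound the tail of such a supremum by the tail of a single quadratic form. Let $G$ be any centered Gaussian process with $P(\sup_sG(s)>1)\le P(Z>z)$, where $Z$ is standard normal and $z\ge6/5$. Then, for independent copies $G_j$ and $Z_j$ and non-negative weights with sum at most one,
\[
P\Big(\sup_s\sum_j\lambda_jG_j^2(s)>1\Big)\le P\Big(\sum_j\lambda_jZ_j^2>z^2\Big).
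\]
The bound is attained for every choice of weights. It follows that the one-sided scalar critical value of level $\alpha/2$ gives level at most $\alpha$ for all such weights when $\alpha\le0.215$, which is the full range of the Sz\'ekely--Bakirov inequality. For strongly mixing series this calibrates characteristic-function monitoring of strict stationarity without resampling or estimation of eigenvalues.
\end{abstract}

\section{Introduction}

Strict stationarity is a property of whole joint distributions, so a procedure that monitors it has to follow an infinite-dimensional quantity over time. Lee, Meintanis and Pretorius (2019) follow the empirical characteristic function (ECF) of $m$ consecutive observations. They measure its movement in a weighted L2 norm, within the sequential framework of Chu, Stinchcombe and White (1996). Their Theorem~1 describes the null limit as the supremum of one weighted squared Brownian motion, multiplied by an integrated long-run variance. Critical values would then require only a univariate table and one estimated number.

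That formula treats the Brownian motions at different frequencies as identical, and it is correct only when the long-run covariance operator has rank one. In general the limit has the form
\begin{equation}\label{M}
M=\sup_s\sum_{j\ge1}\lambda_jG_j^2(s).
\end{equation}
Here the $G_j$ are independent copies of a known Gaussian process $G$, determined by the monitoring scheme, and the $\lambda_j$ are unknown eigenvalues. Limits of this form also arise for kernel and energy statistics and for functional data, under CUSUM, Page, moving-sum and scan schemes.

Several ways of handling the eigenvalues are in use. Lee et al.\ (2019) run their procedure with the stationary bootstrap. Boniece, Horv\'ath and Trapani (2026) derive the limits of kernel monitors under dependence and simulate them from an estimated spectrum, under a separation condition on the eigenvalues. Zhang, Kutta and Shao (2026) obtain a pivotal limit by projecting on one data-dependent direction, at the price of a slower detection rate in orthogonal directions.

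Much more is known when there is no supremum. Let $Z,Z_1,Z_2,\ldots$ be independent standard normal variables. Sz\'ekely and Bakirov (2003) proved that, for non-negative weights with sum one,
\begin{equation}\label{SB}
P\Big(\sum_j\lambda_jZ_j^2>x\Big)\le P(Z^2>x),\qquad x>1.5365.
\end{equation}
This covers all levels up to $0.215$ and underlies the distribution-free distance covariance test of Sz\'ekely, Rizzo and Bakirov (2007). Refinements are due to Roosta-Khorasani and Sz\'ekely (2015) and Hallman (2024). For the supremum \eqref{M}, one has tail asymptotics under local assumptions on the covariance (Piterbarg, 1994). One also has the general comparison inequalities of Gordon (1985), which do not yield exact tail probabilities.

In this paper we show that the supremum can be removed. If $P(\sup_sG(s)>1)\le P(Z>z)$ with $z\ge6/5$, and $\sum_j\lambda_j\le1$, then
\begin{equation}\label{main}
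P(M>1)\le P\Big(\sum_j\lambda_jZ_j^2>z^2\Big).
\end{equation}
No smoothness, stationarity or Markov property of $G$ is needed. Equality holds for a one-point index set, so \eqref{main} identifies the worst process for each spectrum separately. In this range, every tail bound for a Gaussian quadratic form becomes a bound for \eqref{M} with no loss in the constant. In particular \eqref{SB} extends to all Gaussian processes, with the one-sided critical value of level $\alpha/2$, for all $\alpha\le0.215$. The calibration by a single number that Lee et al.\ (2019) sought is therefore available as an upper bound.

With one weight, \eqref{main} is a dilation inequality that follows from Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975). Its counterpart for symmetric sets is the S-inequality of Lata{\l}a and Oleszkiewicz (1999). Our proof borrows two familiar devices. One is to write a chi-square process as a Gaussian field indexed by time and direction, as in Piterbarg (1994). The other is the use of normal coordinates, as in the tube method (see Taylor, Takemura and Adler, 2005). The new ingredients are an isoperimetric inequality for first-passage probabilities at varying levels, and a matching monotonicity property of ellipsoids.

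Sections 2 and 3 set up the statistics and the stopping rule. Section 4 states the inequality, Section 5 applies it to monitoring, and Section 6 concludes. All proofs are in the Appendix.

\section{ECF statistics}

Let $\{X_j\}$ be a time series in $\R^d$. Fix $m\ge1$ and put $\Upsilon_j=(X_j',\ldots,X_{j+m-1}')'$. The training data are $\Upsilon_1,\ldots,\Upsilon_T$. For a probability measure $w$ on $\R^{dm}$, the criterion of Lee et al.\ (2019) is
\[
D_{T,t}=\int\big|\widehat\psi_{T+t}(u)-\widehat\psi_T(u)\big|^2\,w(du),
\qquad
\widehat\psi_J(u)=\frac1J\sum_{j=1}^Je^{\mathrm{i}u'\Upsilon_j}.
\]
We regard $Y_j(u)=e^{\mathrm{i}u'\Upsilon_j}$ as an element of the real Hilbert space $\mathbb H$ of complex functions that are square integrable with respect to $w$. Thus
$\ip{Y_j}{Y_l}=\int\cos\{u'(\Upsilon_j-\Upsilon_l)\}\,w(du)$.

Under stationarity and the mixing condition of Section 5, the long-run covariance operator
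$\Gamma=\sum_{l\in\mathbb Z}\mathrm{Cov}(Y_0,Y_l)$
has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and finite trace $\tau=\sum_j\lambda_j$. We estimate the trace by
\[
\widehat\tau_T=\sum_{|l|\le b_T}\Big(1-\frac{|l|}{b_T+1}\Big)\frac1T
\sum_{j=1}^{T-|l|}\ip{Y_j-\widehat\psi_T}{Y_{j+|l|}-\widehat\psi_T},
\]
where the integers $b_T$ satisfy $b_T\to\infty$ and $b_T^3/T\to0$. This uses the same inner products as $D_{T,t}$.

\section{Detector statistics and stopping rule}

For $\gamma\in[0,1/2)$ the detector is
\[
\Delta_{T,t}=\frac{(T+t)^2D_{T,t}}{T\,q_\gamma^2(t/T)},
\qquad q_\gamma(\theta)=\theta^\gamma(1+\theta)^{1-\gamma}.
\]
Monitoring runs over $1\le t\le LT$, where $L\in(0,\infty]$. Put $\ell=L/(1+L)$, with $\ell=1$ in the open-end case. For a standard Brownian motion $B$, define $c_\alpha$ by
\begin{equation}\label{crit}
P\Big(\sup_{0<s\le\ell}B(s)/s^\gamma>c_\alpha\Big)=\alpha/2 .
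\end{equation}
The supremum in \eqref{crit} has a continuous distribution. For $\gamma=0$, the reflection principle gives $c_\alpha=\sqrt\ell\,\Phi^{-1}(1-\alpha/4)$, where $\Phi$ is the standard normal distribution function. We stop at
\begin{equation}\label{stop}
N_T=\inf\{1\le t\le LT:\ \Delta_{T,t}>c_\alpha^2\,\widehat\tau_T\},
\qquad\inf\emptyset=\infty .
\end{equation}

\section{A maximal inequality}

We first work in a general setting. Let $G$ be a centered Gaussian process on a countable index set, which also covers continuous processes on separable spaces. Let $G_1,G_2,\ldots$ be independent copies of $G$. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ have sum $\tau\in(0,\infty)$, and define $M$ by \eqref{M}.

Write $\varphi$ for the standard normal density, $\Pb=1-\Phi$, and
\[
H(u)=\varphi(u)/\Pb(u)=E(Z\mid Z>u).
\]
The function $H$ is increasing. For a number $z>0$ we use two conditions:
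\begin{description}
\item[(A1)] $P(\sup_sG(s)>1)\le\Pb(z)$.
\item[(A2)] $\lambda_1\le1$, and $\tau\rho^2-1\le z(\rho-1)H(z\rho)$ for all $\rho\ge\lambda_1^{-1/2}$.
\end{description}

{\bf Lemma 1}. {\it Condition {\bf (A2)} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\tau\le1$ and $z\ge6/5$;
\item[(ii)] $\lambda_1\le1$, $z^2\ge2$ and $\tau\le\lambda_1+z^2(1-\sqrt{\lambda_1})$.
\end{itemize}}

The next lemma concerns the scalar process only. Let $\zeta_1,\ldots,\zeta_n$ be jointly Gaussian with standard normal marginals, and let $0<h_1\le\cdots\le h_n$. For $\rho\ge1$, define the normalized first-passage probabilities
\begin{equation}\label{as}
a_s(\rho)=\frac{P(\zeta_s>\rho h_s,\ \zeta_r\le\rho h_r\text{ for all }r<s)}{\Pb(z+(\rho-1)h_s)}.
\end{equation}

{\bf Lemma 2}. {\it If $P(\zeta_s>h_s\text{ for some }s)\le\Pb(z)$, then
\[
\sum_{s=1}^na_s(\rho_s)\le1\qquad\text{whenever }\ \rho_1\ge\cdots\ge\rho_n\ge1 .
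\]}

The third lemma concerns the weights only. Suppose that exactly $k<\infty$ of them are positive, and put $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_k)$. The ellipsoid $\E=\{\xi\in\R^k:\xi'\Lambda\xi\le1\}$ has support function
\[
\rho(v)=(v'\Lambda^{-1}v)^{1/2}\ge\lambda_1^{-1/2}
\]
on the unit sphere $\Sp$. Let $\nabla$ and $\nabla^2$ be the gradient and Hessian on $\Sp$. The operator $A=\nabla^2\rho+\rho I$ on $v^\perp$ is positive definite, and its eigenvalues are the principal radii of curvature of $\E$.

For $h>0$, each point outside $h\E$ has unique normal coordinates $(v,t)\in\Sp\times(0,\infty)$, given by
\[
\xi=\{h\rho(v)+t\}v+h\nabla\rho(v).
\]
In these coordinates the standard Gaussian measure is
\begin{equation}\label{coord}
\omega_h(v)\,J_h(v,t)\,\varphi(h\rho(v)+t)\,dt\,dv,
\end{equation}
where
\[
\omega_h(v)=(2\pi)^{-(k-1)/2}e^{-h^2|\nabla\rho(v)|^2/2},
\qquad J_h(v,t)=\det(hA+tI).
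\]
For $k=1$, $dv$ is counting measure on $\{\pm1\}$ and $\omega_h=J_h=1$. For $h\ge z$, define a measure on $\Sp$ by shifting the last factor in \eqref{coord}:
\begin{equation}\label{nu}
\nu_h(dv)=\omega_h(v)\Big\{\int_0^\infty J_h(v,t)\,
\varphi\big(z+(\rho(v)-1)h+t\big)\,dt\Big\}\,dv .
\end{equation}
There is no shift at $h=z$, so
\begin{equation}\label{mass}
\nu_z(\Sp)=P\Big(\sum_j\lambda_jZ_j^2>z^2\Big).
\end{equation}

{\bf Lemma 3}. {\it Under {\bf (A2)}, for every $x\ge0$ the mass $\nu_h\{v:\rho(v)>x\}$ is non-increasing in $h\ge z$.}

\medskip
Lemma 3 provides exactly the ordering that Lemma 2 requires. Together they give the main result.

\medskip
{\bf Theorem 1}. {\it Under {\bf (A1)} and {\bf (A2)},
\begin{equation}\label{thm}
P\Big(\sup_s\sum_j\lambda_jG_j^2(s)>1\Big)\le P\Big(\sum_j\lambda_jZ_j^2>z^2\Big).
\end{equation}
In particular, \eqref{thm} holds under {\bf (A1)} whenever $z\ge6/5$ and $\sum_j\lambda_j\le1$. Equality holds when the index set has one point and $G=Z/z$.}

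\medskip
{\bf Remark 1}. {\it The theorem has a geometric form. Let $g_1,\ldots,g_k$ be independent standard Gaussian vectors in a Euclidean space, and let $\sum_j\lambda_j\le1$. Among all closed convex sets of a given Gaussian measure $p\in[\Phi(6/5),1)$, a half-space is the least likely to contain the random ellipsoid
$\{\sum_jv_j\sqrt{\lambda_j}\,g_j:|v|\le1\}$.
To see this, write the set as a countable intersection of half-spaces $\{x:\ip{x}{y_s}\le1\}$ and take $G_j(s)=\ip{g_j}{y_s}$.}

\medskip
Theorem 1 turns whatever is known about the spectrum into a bound for the supremum.

\medskip
{\bf Corollary 1}. {\it Let $c>0$ satisfy $P(\sup_sG(s)>c)\le\alpha/2$, and put $z=\Phi^{-1}(1-\alpha/2)$.
\begin{itemize}
\item[(a)] If $z^2>1.5365$, in particular if $\alpha\le0.215$, then $P(M>c^2\tau)\le\alpha$. For every $\alpha\in[0.216,1)$ this conclusion fails for some process and some weights.
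\item[(b)] If $\alpha\le0.157$ and $\lambda_1\le\tau/k$ for an integer $k$, then $P(M>c^2\tau)\le P(\chi_k^2>kz^2)$.
\item[(c)] If $\alpha\le0.157$, let $Q_\alpha$ be the upper $\alpha$-quantile of $\sum_j\lambda_jZ_j^2$, and set
\[
\kappa=\max\bigg\{\frac{Q_\alpha}{z^2},\
\frac14\Big(\sqrt{\lambda_1}+\sqrt{\lambda_1+4(\tau-\lambda_1)/z^2}\Big)^2\bigg\}.
\]
Then $\kappa\le\tau$ and $P(M>c^2\kappa)\le\alpha$.
\end{itemize}}

In part (c), the factor $c^2$ depends only on the monitoring scheme and $\kappa$ only on the spectrum and the level. For example, five equal eigenvalues and $\alpha=0.05$ give $\kappa\approx0.58\,\tau$ for every scheme.

\section{Asymptotics}

We return to the rule \eqref{stop}. Fix $m$, a number $\tau_0>0$, and a non-increasing sequence $\mu(n)$ with $\sum_nn\mu(n)<\infty$. Let $\mathcal P$ be the class of all triples $(d,\{X_j\},w)$ that satisfy:
\begin{description}
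\item[(B1)] $\{X_j\}$ is strictly stationary in $\R^d$, with strong mixing coefficients at most $\mu(n)$.
\item[(B2)] $w$ is a probability measure on $\R^{dm}$, and $\tau\ge\tau_0$.
\end{description}
No moments of $X_j$ are required, the dimension $d$ is unrestricted, and the eigenvalues need not be separated.

\medskip
{\bf Theorem 2}. {\it Let $\gamma\in[0,1/2)$, $L\in(0,\infty]$, $0<\alpha\le0.215$ and $z=\Phi^{-1}(1-\alpha/2)$.
\begin{itemize}
\item[(a)] $\limsup_{T\to\infty}\sup_{\mathcal P}P(N_T<\infty)\le\alpha$.
\item[(b)] For each member of $\mathcal P$, with independent standard Brownian motions $B_j$,
\begin{equation}\label{lim}
\sup_{1\le t\le LT}\Delta_{T,t}\stackrel d\longrightarrow
\sup_{0<s\le\ell}\ s^{-2\gamma}\sum_j\lambda_jB_j^2(s),
\end{equation}
and
\[
\limsup_{T\to\infty}P(N_T<\infty)\le P\Big(\sum_j\lambda_jZ_j^2>\tau z^2\Big).
\]
If $\Gamma$ has rank one, then $P(N_T<\infty)$ converges to a limit in $[\alpha-\alpha^2/4,\alpha]$.
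\item[(c)] Suppose that at a time between $T+m$ and $(1+\vartheta)T$, where $0<\vartheta<L$, the observations switch from one member of $\mathcal P$ to another with the same $d$ and $w$. Both members may depend on $T$. If the two characteristic functions $\psi,\psi^*$ of $\Upsilon_1$ satisfy $T\int|\psi-\psi^*|^2dw\to\infty$, then $P(N_T<\infty)\to1$.
\end{itemize}}

{\bf Remark 2}. {\it Limits such as \eqref{lim} are known under other dependence conditions; see Boniece et al.\ (2026). What Theorem 2 adds is the calibration and its uniformity. Rank one occurs for independent binary observations with $m=1$. So, when $\mathcal P$ contains such a model, the bound in (a) is within $\alpha^2/4$ of the worst-case size. When the spectrum is spread out, the rule \eqref{stop} is conservative, as part (b) shows.}

\section{Conclusion}

For weights with sum at most one, and a given one-sided crossing probability of at most $\Pb(6/5)\approx0.115$, the chi-square process most likely to cross its boundary consists of a single quadratic form. This separates the calibration of a sup-L2 statistic into a scalar boundary problem and a problem about one Gaussian vector. For ECF monitoring of strongly mixing series at levels up to $0.215$, a univariate critical value and the trace of the long-run covariance suffice.

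We have not proved \eqref{main} for all $z>0$. Nor have we shown that {\bf (A1)} can be weakened to $P(\sup_s|G(s)|>1)\le2\Pb(z)$. Our argument would then need an isoperimetric inequality for symmetric sets; see Barchiesi and Julin (2020). For the boundaries of Section 3, the two conventions differ in level by at most $\alpha^2/4$.

\section{Appendix}

We repeatedly use Chebyshev's association inequality: under any probability measure on the line, two increasing functions have non-negative covariance.

\medskip
{\bf Proof of Lemma 1}. In case (i), $\tau\rho^2-1\le(\rho-1)(\rho+1)$. It is therefore enough to show that $zH(z\rho)\ge\rho+1$ for $\rho\ge1$. The left side increases with $z$, so we may take $z=6/5$. Sampford (1953) proved that $H(u)\ge(3u+\sqrt{u^2+8})/4$ for $u\ge0$. Hence
\[
zH(z\rho)\ge1.08\rho+0.3\sqrt{1.44\rho^2+8}\ge\rho+0.08+0.3\sqrt{9.44}>\rho+1,
\]
because $0.09\times9.44=0.8496>0.92^2$.

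In case (ii), put $x=1/\rho\le\sqrt{\lambda_1}$. Since $H(u)\ge u$, it suffices that $\tau\le x^2+z^2(1-x)$. For $z^2\ge2$ the right side decreases on $[0,1]$, and the inequality is assumed at $x=\sqrt{\lambda_1}$. \hfill$\Box$

\medskip
{\bf Proof of Lemma 2}. Represent the $\zeta_s$ as inner products of a standard Gaussian vector with unit vectors. Events are then subsets of a Euclidean space. For a non-empty set $I$ of indices, the function
$D_I=\max_{s\in I}(\zeta_s-h_s)$
is convex and 1-Lipschitz. Put $D_\emptyset=-\infty$.

\smallskip
{\it Step 1: conditional isoperimetry.} The standard Gaussian measure conditioned on a convex set $C$ of positive measure is a 1-Lipschitz image of the standard Gaussian measure (Caffarelli, 2000). It therefore satisfies the Gaussian isoperimetric inequality. That is, if $P(D_I>x\mid C)=\Pb(u)$, then $P(D_I>x+t\mid C)\le\Pb(u+t)$ for $t\ge0$.

The ratio $\Pb(u+t)/\Pb(u)$ decreases in $u$, because $H$ is increasing. Consequently, if
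\begin{equation}\label{hyp}
P(D_I>x\mid C)\le\Pb(z+x),
\end{equation}
then for every $x'\ge x$,
\begin{equation}\label{iso}
\frac{P(C\cap\{D_I>x'\})}{\Pb(z+x')}\le\frac{P(C\cap\{D_I>x\})}{\Pb(z+x)} .
\end{equation}
In particular \eqref{hyp} also holds at $x'$.

\smallskip
{\it Step 2: a recursion.} Let $x_1,\ldots,x_n\ge0$ be arbitrary, and write $x_{r,s}=\min(x_r,\ldots,x_s)$. For an interval $I$ of indices and $s\in I$, put
\[
F_s^I=\{\zeta_s>h_s+x_s,\ \ \zeta_r\le h_r+x_{r,s}\text{ for all }r\in I\text{ with }r<s\}.
\]
Let $C$ be convex with $P(C)>0$, let $x\le\min_{s\in I}x_s$, and suppose that \eqref{hyp} holds. We claim that
\begin{equation}\label{rec}
\sum_{s\in I}\frac{P(C\cap F_s^I)}{\Pb(z+x_s)}\le\frac{P(C\cap\{D_I>x\})}{\Pb(z+x)} .
\end{equation}

We use induction on the size of $I$, the empty case being trivial. Let $i\in I$ minimize $x_s$ over $I$. By \eqref{iso}, we may assume that $x=x_i$. Let $I_-$ and $I_+$ be the parts of $I$ before and after $i$, and put
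\[
C'=C\cap\{D_{I_-\cup\{i\}}\le x\}.
\]
This set is convex, and it has positive measure by \eqref{hyp}. The event $C\cap\{D_I>x\}$ is the disjoint union of
\begin{equation}\label{three}
C\cap\{D_{I_-}>x\},\qquad C\cap F_i^I,\qquad C'\cap\{D_{I_+}>x\}.
\end{equation}
For $s\in I_-$ we have $F_s^I=F_s^{I_-}$. For $s\in I_+$ we have $x_{r,s}=x$ whenever $r\in I$ and $r\le i$, so $C\cap F_s^I=C'\cap F_s^{I_+}$.

Condition \eqref{hyp} clearly holds for $(I_-,C)$. It also holds for $(I_+,C')$, because
\[
P(D_{I_+}\le x\mid C')=\frac{P(C\cap\{D_I\le x\})}{P(C')}\ge P(D_I\le x\mid C).
\]
Apply the induction hypothesis to these two pairs and add the term $s=i$. By \eqref{three}, this gives \eqref{rec}.

\smallskip
{\it Step 3.} In \eqref{rec}, take $I=\{1,\ldots,n\}$, $x=0$, $x_s=(\rho_s-1)h_s$, and $C$ equal to the whole space. The right side is at most one. For $r\le i\le s$ we have $\rho_s\le\rho_i$ and $h_r\le h_i$, so $(\rho_s-1)h_r\le x_i$. Thus $\rho_sh_r\le h_r+x_{r,s}$. The event in the numerator of $a_s(\rho_s)$ is therefore contained in $F_s^I$, and the lemma follows. \hfill$\Box$

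\medskip
{\bf Proof of Lemma 3}. By monotone approximation of indicators, it suffices to show that $\int f(\rho)\,d\nu_h$ is non-increasing in $h$ for every smooth $f$ with $f\ge0$ and $f'\ge0$. Put
\[
\delta=h-z\ge0,\qquad y=z+(\rho-1)h+t,\qquad \Omega=\omega_h(v)\varphi(y),
\]
\[
R=hA+tI,\qquad J=\det R,\qquad q=\ip{R^{-1}\nabla\rho}{\nabla\rho}\ge0 .
\]
Then $\int f(\rho)\,d\nu_h=\iint f\,\Omega J\,dt\,dv$. The integrand is smooth and has Gaussian decay in $t$, so we may differentiate under the integral.

Since $R=h\nabla^2\rho+(y+\delta)I$, direct differentiation gives
\begin{align}
\partial_hJ&=J\tr(R^{-1}\nabla^2\rho)+\rho\,\partial_tJ,\label{d1}\\
\partial_h\log\Omega&=-h|\nabla\rho|^2-(\rho-1)y,\label{d2}\\
\nabla\log\Omega&=-h^2(\nabla^2\rho)\nabla\rho-hy\nabla\rho=-h(R-\delta I)\nabla\rho.\label{d3}
\end{align}
For any smooth function $g$ on the sphere, the cofactor tensor of $\nabla^2g+gI$ is divergence free (Cheng and Yau, 1976). For $g=h\rho+t$ this tensor is $JR^{-1}$. Integration by parts on $\Sp$ and \eqref{d3} therefore give, for each $t$,
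\begin{align*}
\int f\,\Omega J\tr(R^{-1}\nabla^2\rho)\,dv
&=-\int J\ip{R^{-1}\nabla\rho}{\nabla(f\Omega)}\,dv\\
&=\int\Omega J\big\{hf|\nabla\rho|^2-(f'+h\delta f)q\big\}\,dv .
\end{align*}
The term in $|\nabla\rho|^2$ cancels the one in \eqref{d2}, and the term in $q$ is non-positive. With \eqref{d1}, we obtain
\begin{equation}\label{der}
\frac d{dh}\int f(\rho)\,d\nu_h\le
\int f\,\omega_h\int_0^\infty\big\{\rho\,\partial_tJ-(\rho-1)yJ\big\}\varphi(y)\,dt\,dv .
\end{equation}

It remains to show that the inner integral is non-positive for each $v$. The boundary point of $\E$ with normal $v$ is $\xi=\Lambda^{-1}v/\rho$. The sum of the principal curvatures there is
\[
\tr A^{-1}=\frac{\tau-v'\Lambda v}{|\Lambda\xi|}=\rho(\tau-v'\Lambda v)\le\rho(\tau-\rho^{-2}).
\]
The last step uses the Cauchy--Schwarz inequality $(v'\Lambda v)(v'\Lambda^{-1}v)\ge1$. Since $R\ge hA\ge zA$, condition {\bf (A2)} yields
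\begin{equation}\label{curv}
\rho\,\partial_tJ=\rho J\tr R^{-1}\le\frac{\tau\rho^2-1}{z}\,J\le(\rho-1)H(z\rho)J .
\end{equation}
On the other hand, $y$ ranges over $(y_0,\infty)$, where $y_0=z+(\rho-1)h\ge z\rho$. As $J$ is non-decreasing in $t$, the association inequality gives
\[
\int_0^\infty yJ\varphi(y)\,dt\ge H(y_0)\int_0^\infty J\varphi(y)\,dt
\ge H(z\rho)\int_0^\infty J\varphi(y)\,dt .
\]
Together with \eqref{curv} and $\rho\ge1$, this shows that the right side of \eqref{der} is non-positive. \hfill$\Box$

\medskip
{\bf Proof of Theorem 1}. Restricting the index set preserves {\bf (A1)}, and truncating the sequence of weights preserves {\bf (A2)}. By monotone convergence we may therefore assume that there are $n<\infty$ indices, all of positive variance, and $k<\infty$ positive weights.

Put $h_s=\{\mathrm{Var}\,G(s)\}^{-1/2}$, and number the indices so that $h_1\le\cdots\le h_n$. By {\bf (A1)}, $\Pb(h_1)\le\Pb(z)$, so $h_1\ge z$. Set
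\[
\zeta_s=h_sG(s),\qquad \xi_s=h_s\big(G_1(s),\ldots,G_k(s)\big)' .
\]
The $\zeta_s$ satisfy the hypothesis of Lemma 2, and each $\xi_s$ is standard Gaussian in $\R^k$. Decomposing according to the first exit gives
\[
P(M>1)=\sum_{s=1}^n\beta_s,\qquad
\beta_s=P(\xi_s\notin h_s\E,\ \ \xi_r\in h_r\E\text{ for all }r<s).
\]

\smallskip
{\it Step 1: projection.} Fix $s$ and write $h=h_s$. Condition on $\xi_s$, with normal coordinates $(v,t)$ outside $h\E$, and write $\rho=\rho(v)$. Then $v'\xi_s=\rho h+t$. The requirement $\xi_r\in h_r\E$ implies $|v'\xi_r|\le\rho h_r$.

Write $\xi_r=c_r\xi_s+\eta_r$, where $c_r=E\zeta_r\zeta_s$. The family $(\eta_r)$ is independent of $\xi_s$. For each fixed unit vector $v$, the family $(v'\eta_r)$ has the same law as $(\zeta_r-c_r\zeta_s)$. Hence the conditional probability of no earlier exit is at most
\[
p(t)=P\big(|\zeta_r|\le\rho h_r\text{ for all }r<s\ \big|\ \zeta_s=\rho h+t\big).
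\]
By \eqref{coord},
\begin{equation}\label{beta}
\beta_s\le\int\omega_h(v)\int_0^\infty J_h(v,t)\,p(t)\,\varphi(\rho h+t)\,dt\,dv .
\end{equation}

\smallskip
{\it Step 2: the overshoot.} The number $p(t)$ is the measure of a symmetric convex set under a centered Gaussian law translated by $(\rho h+t)(c_r)_{r<s}$. By Anderson's (1955) inequality, it is non-increasing in $t\ge0$. Since $J_h$ is non-decreasing in $t$, the association inequality bounds the inner integral in \eqref{beta} by
\[
\int_0^\infty p(t)\varphi(\rho h+t)\,dt\ \times\
\int_0^\infty J_h(v,t)\frac{\varphi(\rho h+t)}{\Pb(\rho h)}\,dt .
\]
The first factor equals $P(\zeta_s>\rho h,\ |\zeta_r|\le\rho h_r\text{ for all }r<s)$. This is at most the numerator of \eqref{as}.

The second factor does not decrease if $\rho h$ is replaced by the smaller number $y_0=z+(\rho-1)h$, because $\varphi(y_0+t)/\varphi(\rho h+t)$ is non-decreasing in $t$. Comparing with \eqref{as} and \eqref{nu}, we get
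\begin{equation}\label{key}
\beta_s\le\int a_s(\rho(v))\,\nu_{h_s}(dv).
\end{equation}

\smallskip
{\it Step 3: coupling the directions.} For $u>0$, define
\[
\rho_s(u)=\inf\big\{x\ge1:\ \nu_{h_s}\{\rho>x\}\le u\big\}.
\]
Under Lebesgue measure on $(0,\nu_{h_s}(\Sp))$, this function has the same distribution as $\rho$ has under $\nu_{h_s}$. Lemma 3 gives
\[
\rho_1(u)\ge\cdots\ge\rho_n(u)\ge1
\qquad\text{and}\qquad\nu_{h_s}(\Sp)\le\nu_z(\Sp).
\]
Since $a_s\ge0$, it follows from \eqref{key} and Lemma 2 that
\[
P(M>1)\le\int_0^{\nu_z(\Sp)}\sum_{s=1}^na_s(\rho_s(u))\,du\le\nu_z(\Sp).
\]
By \eqref{mass}, this is \eqref{thm}. The special case follows from Lemma 1(i), and the equality statement is immediate. \hfill$\Box$

\medskip
{\bf Proof of Corollary 1}. For $z\ge6/5$, apply Theorem 1 to $G/c$ with weights $\lambda_j/\tau$. This gives
\begin{equation}\label{scaled}
P(M>c^2\tau)\le P\Big(\sum_j\lambda_jZ_j^2>\tau z^2\Big).
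\end{equation}
The first statement in (a) now follows from \eqref{SB}.

For the second, take $G=cZ/z$ and two equal weights, so that $P(M>c^2\tau)=e^{-z^2}$. The function $e^{-z^2}-2\Pb(z)$ vanishes at $0$ and at $\infty$, and its derivative has the sign pattern $+,-,+$. It is therefore positive up to its only positive zero. At that zero, $z^2\approx1.5364$ and $2\Pb(z)\approx0.2152$.

For (b), the tail probability of $\sum_j\lambda_jZ_j^2$ at a point beyond twice its mean is a Schur-convex function of the weights (Roosta-Khorasani and Sz\'ekely, 2015, Theorem 1). Infinite sequences are covered by approximation. Our weights are majorized by $k$ weights equal to $\tau/k$, and $\alpha\le0.157$ gives $z^2>2$. So (b) follows from \eqref{scaled}.

For (c), consider the inequalities $x\ge\lambda_1$ and $\tau-\lambda_1\le z^2(x-\sqrt{x\lambda_1})$. They hold exactly when $x$ is at least the second term in the definition of $\kappa$. The weights $\lambda_j/\kappa$ thus satisfy Lemma 1(ii), and Theorem 1 gives
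\[
P(M>c^2\kappa)\le P\Big(\sum_j\lambda_jZ_j^2>\kappa z^2\Big)\le\alpha .
\]
The two inequalities hold at $x=\tau$ because $z^2\ge2$, and $Q_\alpha\le\tau z^2$ by \eqref{SB}. Hence $\kappa\le\tau$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2}. The approximation arguments are standard. We give them to show that they are uniform over $\mathcal P$. Below, $K$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal P$.

Under stationarity we may center the $Y_j$, so that $\|Y_j\|\le2$. Their mixing coefficients are bounded by a shifted version of $\mu$, which we again call $\mu$.

\smallskip
{\it Step 1: moments.} Let $U$ and $V$ be bounded Hilbert-valued variables, measurable with respect to a past and a future that are $n$ steps apart. Then (Dehling and Philipp, 1982)
\begin{equation}\label{cov}
|E\ip UV-\ip{EU}{EV}|\le K\mu(n)\|U\|_\infty\|V\|_\infty .
\end{equation}
Taking $U=OY_0$ for contractions $O$ shows that $\mathrm{Cov}(Y_0,Y_n)$ has trace norm at most $K\mu(n)$. Thus $\tau\le K$, and $E\|\sum_{j\in F}Y_j\|^2\le K|F|$ for every finite set $F$. Moreover, $S_n=Y_1+\cdots+Y_n$ satisfies
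\begin{equation}\label{trace}
\|\mathrm{Cov}(S_n)-n\Gamma\|_{\rm trace}\le K .
\end{equation}

Expand $E\|S_n\|^4$. In each term, let $g_1,g_2,g_3$ be the gaps between the ordered indices, and let $g$ be the largest. Apply \eqref{cov} across that gap, in $\R$, $\mathbb H$ or $\mathbb H\otimes\mathbb H$. The term is $O(\mu(g))$ if $g$ is an outer gap, and $O(\mu(g)+\mu(g_1)\mu(g_3))$ otherwise. Hence
\[
E\|S_n\|^4\le Kn\sum_{g\le n}(g+1)^2\mu(g)+Kn^2\le Kn^2 .
\]
If $e_n$ is the $L^4$ norm of $\max_{j\le n}\|S_j\|$, then splitting the range in half gives $e_{2n}\le2^{1/4}e_n+K\sqrt n$. Therefore
\begin{equation}\label{max}
e_n\le K\sqrt n .
\end{equation}

By \eqref{cov}, $T^{-1}\sum_j\ip{Y_j}{Y_{j+l}}$ has variance $O((1+l)/T)$. Subtracting the sample mean changes $\widehat\tau_T$ by $O(b_TT^{-1/2})$ in $L^1$, and the bias tends to zero because $\mu$ is summable. Thus $E|\widehat\tau_T-\tau|=o(1)$.

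\smallskip
{\it Step 2: reduction to a grid.} With $\theta=t/T$,
\[
\Delta_{T,t}^{1/2}=\bigg\|\frac{S_{T+t}-S_T}{\sqrt T\,q_\gamma(\theta)}
-\Big(\frac\theta{1+\theta}\Big)^{1-\gamma}\frac{S_T}{\sqrt T}\bigg\| .
\]
The coefficient of $S_T/\sqrt T$ is continuous on $[0,\infty]$. For the first term, apply \eqref{max} on dyadic ranges of $t$. Its supremum over $\theta\le\epsilon$ is $O(\epsilon^{1/2-\gamma})$ in $L^4$, and its supremum over $\theta\ge1/\epsilon$ is $O(\epsilon^{1/2})$.

On $[\epsilon,1/\epsilon]$, again by \eqref{max}, the largest oscillation over the cells of a grid tends to zero in $L^4$ with the mesh. So, for large $T$, the variable $\sup_t\Delta_{T,t}^{1/2}$ is approximated arbitrarily well by its maximum over a fixed finite grid of values of $\theta$.

The same holds with a Brownian motion $W$ of covariance $\Gamma$ in place of the partial sums. Note that the processes $W(1+\theta)-(1+\theta)W(1)$ and $(1+\theta)W(\theta/(1+\theta))$ have the same law.

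\smallskip
{\it Step 3: Gaussian approximation.} Let $V_0,\ldots,V_p$ be the sums of $Y_j/\sqrt T$ over the training period and over the successive grid intervals. The maximum over the grid is a continuous function of their Gram matrix.

Fix a non-negative definite matrix $\Xi$. Let $\eta_0,\ldots,\eta_p$ be centered, jointly Gaussian linear processes on $\mathbb H$, independent of the data, with $E\eta_r(x)\eta_s(y)=\Xi_{rs}\ip xy$. Then
\begin{equation}\label{lap}
E\exp\Big(-\frac12\sum_{r,s}\Xi_{rs}\ip{V_r}{V_s}\Big)
=E\exp\Big(\mathrm{i}\sum_r\eta_r(V_r)\Big).
\end{equation}

Cut each interval into blocks of length $b=\lfloor T^{1/2}\rfloor$, each followed by a gap of length $g=\lfloor T^{1/4}\rfloor$. The gaps and incomplete blocks contribute $o(1)$ in $L^2$. Given the $\eta_r$, the characteristic function of the remaining sum factorizes over the blocks, up to an error $O(T^{1/2}\mu(g))$ (Volkonskii and Rozanov, 1959). This error is $o(1)$, because $n^2\mu(n)\to0$.

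Now replace each block sum by a centered Gaussian element with covariance $b\Gamma$. By Taylor's formula, \eqref{trace} and \eqref{max}, each factor changes by $O(T^{-1}+(b/T)^{3/2})$ on average over the $\eta_r$. There are $O(T/b)$ factors. So \eqref{lap} differs by $o(1)$ from the same quantity for the increments of $W$.

Both families of Gram matrices are tight. By uniqueness of Laplace transforms, they have the same subsequential weak limits along any sequence of models in $\mathcal P$. With Step 2, this proves \eqref{lim}.

\smallskip
{\it Step 4: calibration.} Let $M$ be the right side of \eqref{lim}. Steps 1--3 and $\tau\ge\tau_0$ show that, for each small $\epsilon>0$,
\[
P(N_T<\infty)\le P\big(M>(c_\alpha-\epsilon)^2\tau\big)+\epsilon+o(1).
\]
Define $z_\epsilon$ by $\Pb(z_\epsilon)=P(\sup_{s\le\ell}B(s)/s^\gamma>c_\alpha-\epsilon)$. Then $z_\epsilon\to z$ as $\epsilon\to0$, and $z^2>1.5365$. By \eqref{scaled} and \eqref{SB}, for small $\epsilon$,
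\[
P\big(M>(c_\alpha-\epsilon)^2\tau\big)\le
P\Big(\sum_j\lambda_jZ_j^2>\tau z_\epsilon^2\Big)\le2\Pb(z_\epsilon).
\]
Letting $\epsilon\to0$ proves (a) and the upper bound in (b).

If $\Gamma$ has rank one, the limiting alarm probability is $P(\sup_{s\le\ell}|B(s)|/s^\gamma>c_\alpha)$. Crossing the upper boundary is an increasing event and crossing the lower one is a decreasing event, each of probability $\alpha/2$. Gaussian variables with non-negative correlations are associated (Pitt, 1982). So both crossings occur with probability at most $\alpha^2/4$, which completes (b).

For (c), fix $\vartheta'\in(\vartheta,L)$ and take $t=\lfloor\vartheta'T\rfloor$. Fewer than $m$ windows straddle the change. Step 1, applied to each regime, gives
\[
q_\gamma(t/T)\,\Delta_{T,t}^{1/2}\ge
\big(\vartheta'-\vartheta+o(1)\big)\sqrt T\,\|\psi-\psi^*\|-O_P(1).
\]
The right side diverges, while $\widehat\tau_T=O_P(1)$. \hfill$\Box$

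\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc.\ Amer.\ Math.\ Soc.} 6, 170--176.

Barchiesi, M. and Julin, V. (2020). Symmetry of minimizers of a Gaussian isoperimetric problem. {\it Probab.\ Theory Related Fields} 177, 217--256.

Boniece, B.C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Invent.\ Math.} 30, 207--216.

Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm.\ Math.\ Phys.} 214, 547--563.

Cheng, S.-Y. and Yau, S.-T. (1976). On the regularity of the solution of the $n$-dimensional Minkowski problem. {\it Comm.\ Pure Appl.\ Math.} 29, 495--516.

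Chu, C.-S.J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. {\it Econometrica} 64, 1045--1065.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\it Ann.\ Probab.} 10, 689--701.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. {\it Israel J.\ Math.} 50, 265--289.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Lata{\l}a, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. {\it Ann.\ Probab.} 27, 1922--1938.

Lee, S., Meintanis, S.G. and Pretorius, C. (2019). Fourier-type monitoring procedures for strict stationarity. arXiv preprint, August 2019.

Piterbarg, V.I. (1994). High excursions for nonstationary generalized chi-square processes. {\it Stochastic Process.\ Appl.} 53, 307--337.

Pitt, L.D. (1982). Positively correlated normal variables are associated. {\it Ann.\ Probab.} 10, 496--499.

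Roosta-Khorasani, F. and Sz\'ekely, G.J. (2015). Schur properties of convolutions of gamma random variables. {\it Metrika} 78, 997--1014.

Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. {\it Ann.\ Math.\ Statist.} 24, 130--132.

Sudakov, V.N. and Tsirelson, B.S. (1974). Extremal properties of half-spaces for spherically invariant measures. {\it Zap.\ Nauchn.\ Sem.\ LOMI} 41, 14--24.

Sz\'ekely, G.J. and Bakirov, N.K. (2003). Extremal probabilities for Gaussian quadratic forms. {\it Probab.\ Theory Related Fields} 126, 184--202.

Sz\'ekely, G.J., Rizzo, M.L. and Bakirov, N.K. (2007). Measuring and testing dependence by correlation of distances. {\it Ann.\ Statist.} 35, 2769--2794.

Taylor, J., Takemura, A. and Adler, R.J. (2005). Validity of the expected Euler characteristic heuristic. {\it Ann.\ Probab.} 33, 1362--1396.

Volkonskii, V.A. and Rozanov, Yu.A. (1959). Some limit theorems for random functions I. {\it Theory Probab.\ Appl.} 4, 178--197.

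Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
\endgroup

\end{document}
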